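# The cost of the Laplacian kernel: sharp sample-size comparisons for the univariate MMD two-sample test

Claude

*Autonomous unpublished manuscript*

**Abstract**

The euMMD algorithm computes the univariate maximum mean discrepancy (MMD) exactly in log-linear time, provided that the kernel is Laplacian. This paper determines the worst-case statistical cost of that restriction relative to the Gaussian kernel, over all pairs of distributions on the line. We compare the equal sample sizes at which the level-0.05 permutation tests have power 0.95, in the presence of a fixed number of arbitrary outliers. If the Gaussian test needs $n$ observations, then the Laplacian test with the same bandwidth needs $\mathcal O(n^{3/2})$. A three-point example shows that the exponent is optimal, even without outliers and with the Laplacian bandwidth chosen after seeing the data. A difference of two calls to euMMD reduces the loss to a constant factor. We also give the sharp comparison in the opposite direction when both bandwidths are optimal, and in both directions for the population median heuristic.

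**Keywords** Two-sample testing · MMD · Relative efficiency · Lower bounds

## 1 Introduction

The maximum mean discrepancy (MMD) test of Gretton et al. (2012) compares two samples through a kernel, and direct evaluation of its statistic takes quadratic time. Bodenham and Kawahara (2023) showed that for univariate data and the Laplacian kernel, $\mathcal O(n\log n)$ operations suffice. They also considered whether their algorithm, euMMD, loses power by being tied to this kernel. In their simulations the Laplacian and Gaussian kernels behaved almost identically, and the bandwidth mattered more than the kernel.

Existing theory does not say how far this agreement extends. Suitably tuned, the two kernels attain the same minimax rates over Sobolev balls (Li and Yuan 2024; Schrab et al. 2023), and Choi et al. (2026) attain these rates in near-linear time. Comparisons at particular alternatives are known in high-dimensional asymptotic models (Ramdas et al. 2015; Yan and Zhang 2023). None of these results bounds the loss from using one kernel in place of the other at an arbitrary pair of distributions. Hodges and Lehmann (1956) asked a question of this kind about the Wilcoxon test and the $t$-test under shifts.

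In this paper we answer it for the Laplacian and Gaussian kernels, with no assumptions on the distributions. The main result is that the Laplacian kernel can raise the sample size from $n$ to order $n^{3/2}$, and no further. The example uses no outliers, and it defeats every rule for choosing the Laplacian bandwidth, every positive mixture of Laplacian kernels, and the energy distance. However, a *difference* of two Laplacian kernels is always within a constant factor of the Gaussian kernel. Table 1 collects the results.

**Table 1** Worst-case sample size of the second test when the first needs $n$ observations. Sample size is defined in Sect. 2.1 and allows for a fixed number of outliers. Each bound holds for all pairs of distributions and is attained along a sequence with $n\to\infty$.

| First test | Second test | Population median heuristic | Best bandwidth for each test |
|---|---|---|---|
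| Gaussian | Laplacian | $\Theta(n)$ | $\Theta(n^{3/2})$ |
| Laplacian | Gaussian | $\exp(\Theta(n^2))$ | $\Theta(n\sqrt{\log n})$ |
| Gaussian | Two calls to euMMD | $\Theta(n)$ | $\Theta(n)$ |

The comparisons rest on a formula for the sample size of the permutation test. Its main term is the ratio of the squared MMD to the scale of the null distribution, which is familiar from asymptotic power calculations (Chen and Qin 2010; Gao and Shao 2023). Kim et al. (2022) give finite-sample sufficient conditions of this type. Comparing two kernels also requires a matching necessary condition at each pair of distributions, which we prove.

Section 2 gives the definitions, Sect. 3 proves the entries of Table 1, and Sect. 4 extends the exponent $3/2$ to every fixed dimension. Two longer proofs are in the Appendix.

## 2 Background

Let $P\ne Q$ be probability distributions on $\mathbb R$ and let $M=(P+Q)/2$. Throughout, $X\sim P$, $Y\sim Q$ and $Z,Z'\sim M$ are independent. For samples $\mathbf x$ and $\mathbf y$, *each* of size $n$, the test statistic is

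$$\mathrm{MMD}^2(\mathbf x,\mathbf y)=\frac{1}{n(n-1)}\sum_{i\ne j}\big[k(x_i,x_j)+k(y_i,y_j)\big]-\frac{2}{n^2}\sum_{i,j}k(x_i,y_j).$$

### 2.1 The permutation test and its sample size

Write $z_1,\dots,z_{2n}$ for the pooled data. A *labelling* is a vector $w\in\{\pm1\}^{2n}$ with sum zero. For fixed pooled data, both the statistic and

$$S(w)=\sum_{i,j}w_iw_jk(z_i,z_j)$$

are decreasing affine functions of the between-sample kernel sum. They therefore order the labellings in the same way. Let $w$ be the observed labelling and $w'$ an independent, uniformly random one. The usual upper-tail permutation $p$-value is

$$p=\Pr\big(S(w')\ge S(w)\mid\text{data}\big),$$

and the test rejects when $p\le0.05$.

Fix an integer $r\ge r_0$, where $r_0$ is the absolute constant in Proposition 3. Set the first $r$ observations of each sample to fixed values, the *outliers*, and draw the others independently from $P$ and $Q$. We call $n\ge 2r$ *sufficient* if the power is at least $0.95$ for every choice of outliers. The *sample size* $n_k$ is the least sufficient $n$. Averaging over the outliers shows that a sufficient $n$ also gives power at least $0.95$ on uncontaminated data.

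The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide positive constants that depend at most on $r$, as do $c$ and $C$.

### 2.2 Choice of kernel

Call a kernel *standard* if $k(x,y)=\kappa(x-y)$, where $\kappa$ is continuous, nonnegative, positive definite, equal to one at zero, and vanishing at infinity. Let $\phi$ be its feature map, so that $k(x,y)=\langle\phi(x),\phi(y)\rangle$. With $\|\cdot\|_{\rm HS}$ the Hilbert–Schmidt norm, define

$$\mu=\mathbb E\phi(X)-\mathbb E\phi(Y),\qquad D=\|\mu\|^2,\qquad v=\|\operatorname{Cov}\phi(Z)\|_{\rm HS}.$$

Thus $D\le2$ is the squared population MMD, and $v\le1$. Write $\hat P$ for the characteristic function of $P$. If $\kappa(t)=\int e^{i\omega t}\lambda(\omega)\,d\omega$, then the Fourier feature map gives (cf. Sriperumbudur et al. 2010)

$$D=\int|\hat P-\hat Q|^2\lambda,\qquad v^2=\iint\big|\operatorname{Cov}(e^{i\omega Z},e^{i\omega'Z})\big|^2\lambda(\omega)\lambda(\omega')\,d\omega\,d\omega'.\tag{1}$$

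We use three standard kernels with bandwidth $h>0$, namely the Laplacian, the Gaussian and the *two-call* kernel:

$$k_{\mathrm L,h}(x,y)=e^{-|x-y|/h},\qquad k_{\mathrm G,h}(x,y)=e^{-(x-y)^2/h^2},\qquad k_{\mathrm T,h}=2k_{\mathrm L,h}-k_{\mathrm L,h/2}.$$

For $h=1$ their spectral densities are

$$\lambda_{\rm L}=\frac1{\pi(1+\omega^2)},\qquad\lambda_{\rm G}=\frac{e^{-\omega^2/4}}{2\sqrt\pi},\qquad\lambda_{\rm T}=\frac6{\pi(1+\omega^2)(4+\omega^2)},$$

and for general $h$ they are $h\lambda(h\omega)$. All three are positive, so $D>0$. Since $\lambda_{\rm G}\lesssim\lambda_{\rm T}\lesssim\lambda_{\rm L}$, at any common bandwidth

$$D_{\rm G}\lesssim D_{\rm T}\lesssim D_{\rm L},\qquad v_{\rm G}\lesssim v_{\rm T}\lesssim v_{\rm L}.\tag{2}$$

We write $n_{\mathrm L,h}$ for the sample size with $k_{\mathrm L,h}$ and put $n^*_{\rm L}=\min_hn_{\mathrm L,h}$, and likewise for the other kernels. The minimising bandwidth may depend on $P$ and $Q$.

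## 3 The cost of the Laplacian kernel

We study the test through its expected $p$-value, a criterion due to Dempster and Schatzoff (1965). Let $A=\{i:w'_i=w_i\}$ and put

$$\xi=\sum_{i\in A}w_i\phi(z_i),\qquad\eta=\sum_{i\notin A}w_i\phi(z_i).$$

**Lemma 1** *For a standard kernel, $\mathbb Ep=\Pr(\langle\xi,\eta\rangle\le0)$. The set $A$ contains the same number $a$ of observations from each sample, and $\Pr(n/4\le a\le3n/4)\ge1-4/n$.*

*Proof* We have $S(w)=\|\xi+\eta\|^2$ and $S(w')=\|\xi-\eta\|^2$, which gives the first claim. The second holds because both labellings sum to zero. Finally, $a$ is hypergeometric with mean $n/2$ and variance at most $n/4$, so Chebyshev's inequality applies. □

For a fixed split, $\langle\xi,\eta\rangle$ is a multiple of the unstudentised cross-MMD statistic of Shekhar et al. (2022). Here it describes the ordinary permutation test, and the independence of its two factors given $w'$ leads to the next two results.

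**Lemma 2** *There are absolute constants $s_0\ge1$ and $c_0\in(0,1]$ with the following property. For any standard kernel, if $nv\ge s_0$ and $nD\le c_0v$, then the power on uncontaminated data is less than $0.95$.*

*Proof* See Appendix A.1. □

**Proposition 3** *There is an absolute constant $r_0$ such that, for fixed $r\ge r_0$, every standard kernel and all $P,Q$ with $D>0$,*

$$n_k\asymp N_k:=\frac vD+\frac1{\sqrt D}.$$

*Moreover, every $n\ge CN_k$ is sufficient.*

*Proof* See Appendix A.2. □

**Remark 4** Proposition 3 fails without outliers. For $P=\delta_0$ and $Q=\delta_1$, the Laplacian test has power one at $n=4$ for every $h$, whereas $N_{\mathrm L,h}\to\infty$ as $h\to\infty$. The proof of the lower bound uses outliers only when $nv<s_0$.

To apply the formula we need the size of $v$. Define

$$q_h=\Pr(|Z-Z'|\le h),\qquad\rho_h=\mathbb E\min\{(Z-Z')^2/h^2,\,1\}.$$

**Lemma 5** *For all $P$, $Q$ and $h$,*

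$$v_{\mathrm G,h}\asymp v_{\mathrm T,h}\asymp\sqrt{q_h}\,\rho_h,\qquad v_{\mathrm L,h}\lesssim\sqrt{v_{\mathrm G,h}}.$$

*Proof* Rescale so that $h=1$. Since $q+\rho\ge1$, we have $\sqrt q\,\rho\asymp\min\{\sqrt q,\rho\}$.

*Upper bounds.* Bounding the Hilbert–Schmidt norm by the trace gives $v\le1-\mathbb Ek(Z,Z')$. Both $1-e^{-t^2}$ and $1-2e^{-|t|}+e^{-2|t|}=(1-e^{-|t|})^2$ are at most $\min\{t^2,1\}$. Hence $v_{\rm G},v_{\rm T}\le\rho$. Jensen's inequality similarly gives $v_{\rm L}\le\sqrt\rho$.

Next, $v^2\le\|\mathbb E\,\phi(Z)\otimes\phi(Z)\|^2_{\rm HS}=\mathbb Ek(Z,Z')^2\le\mathbb Ek(Z,Z')$. With $I_j=[j,j+1)$, the Cauchy–Schwarz inequality gives

$$\sum_jM(I_j)M(I_{j+l})\le\sum_jM(I_j)^2\le q\qquad(l\in\mathbb Z).$$

All three kernels are at most $2e^{-|x-y|}$. Summing over $l$ yields $\mathbb Ek(Z,Z')\lesssim q$, and so $v\lesssim\sqrt q$.

*Lower bound.* For the Gaussian kernel, the triangle inequality gives

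$$v_{\rm G}\ge\big(\mathbb Ek(Z,Z')^2\big)^{1/2}-\mathbb Ek(Z,Z')\ge e^{-1}\sqrt q-Cq.$$

Thus $v_{\rm G}\gtrsim\sqrt q$ whenever $q$ is below some absolute constant $q_*>0$.

Suppose instead that $q\ge q_*$. Since $q=\mathbb EM([Z-1,Z+1])$, we may translate so that $M([-1,1])\ge q_*$. Let

$$f(z)=e^{-z^2}(1,\sqrt2z).$$

The power series of $e^{2xy}$ shows that the two coordinates of $f$ are orthonormal in the Gaussian reproducing kernel Hilbert space. Each therefore has variance at most $v_{\rm G}$.

The map $f$ is an injective immersion, because $z=f_2/(\sqrt2f_1)$. Its limit at infinity is $0\notin f([-1,1])$. By compactness,

$$\|f(z)-f(z')\|^2\gtrsim\min\{(z-z')^2,1\}\qquad(|z|\le1,\ z'\in\mathbb R).$$

The triangle inequality for the metric $\min\{|z-z'|,1\}$ gives $\mathbb E\min\{(z-Z')^2,1\}\ge\rho/4$ for every $z$. Therefore

$$4v_{\rm G}\ge\mathbb E\|f(Z)-f(Z')\|^2\gtrsim q_*\rho.$$

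In both cases $v_{\rm G}\gtrsim\min\{\sqrt q,\rho\}$, and Eq. (2) transfers this to $v_{\rm T}$. Finally, $v_{\rm L}^2\lesssim\min\{q,\rho\}\le\min\{\sqrt q,\rho\}\lesssim v_{\rm G}$. □

**Proposition 6** *For all $P\ne Q$ and $h>0$, we have $n_{\mathrm L,h}\lesssim n_{\mathrm G,h}^{3/2}$.*

*Proof* By Eq. (2) and Lemma 5,

$$N_{\rm L}\lesssim\frac{\sqrt{v_{\rm G}}}{D_{\rm G}}+\frac1{\sqrt{D_{\rm G}}}=\left(\sqrt{\frac{v_{\rm G}}{D_{\rm G}}}+1\right)\frac1{\sqrt{D_{\rm G}}}\lesssim N_{\rm G}^{3/2},$$

where the last step uses $N_{\rm G}\ge1/\sqrt2$. Now apply Proposition 3. □

We next show that no choice of bandwidth improves the exponent. Let $\mathcal K$ be the class of kernels of the form $\text{constant}-\gamma(|x-y|)$, where $\gamma$ is concave and nondecreasing on $[0,\infty)$ and $\gamma(0)=0<\gamma(1)$. It contains all Laplacian kernels and their positive mixtures. It also contains $-|x-y|$, which gives the energy distance (Sejdinovic et al. 2013). Write $p_k$ for the $p$-value obtained with $k$.

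**Proposition 7** *For $R\ge2$, let $Q$ be uniform on $\{0,1\}$ and let $P=(1-R^{-2})Q+R^{-2}\delta_R$. Then $n_{\mathrm G,R}\lesssim R^2$. In contrast, if $R\to\infty$ and $n=o(R^3)$, then on uncontaminated data*

$$\limsup\Pr\Big(\inf_{k\in\mathcal K}p_k\le\alpha\Big)\le\alpha\qquad\text{for every }\alpha\in(0,1).$$

*Proof* For the Gaussian kernel with $h=R$,

$$\sqrt D\ge\langle\mu,\phi(R)\rangle\ge(1-e^{-1/4})R^{-2},\qquad v\le\rho_R\le2R^{-2}.$$

Proposition 3 gives the first claim.

For the second, let $m$ be the number of observations equal to $R$. For any labelling, let $d_t$ be the sum of the labels of the observations equal to $t$. Then $d_0+d_1+d_R=0$ and $|d_R|\le m$. Take $k\in\mathcal K$, scaled so that $\gamma(1)=1$. Eliminating $d_0$ gives

$$S/2=d_1^2+\big[1+\gamma(R)-\gamma(R-1)\big]d_1d_R+\gamma(R)d_R^2.$$

By monotonicity and concavity, $0\le\gamma(R)-\gamma(R-1)\le1$ and $0\le\gamma(R)\le R$. Hence

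$$d_1^2-2m|d_1|\le S/2\le\big(|d_1|+\sqrt R\,m\big)^2.$$

The left side is at least $(|d_1|-2m)^2$ when $|d_1|\ge2m$. These bounds do not involve $k$, so

$$\inf_{k\in\mathcal K}p_k\ge\Pr\Big(|d_1(w')|\ge|d_1(w)|+(\sqrt R+2)m\ \Big|\ \text{data}\Big).\tag{3}$$

By passing to subsequences, we may assume that $n$ is bounded or tends to infinity. Suppose that it is bounded. Then the law of the data approaches $Q^{\otimes2n}$ in total variation. Under $Q^{\otimes2n}$ we have $m=0$, so all kernels in $\mathcal K$ give the same valid $p$-value, and the claim follows.

Suppose that $n\to\infty$. Since $\mathbb E[\sqrt R\,m]/\sqrt n=\sqrt{n/R^3}\to0$, the term $(\sqrt R+2)m$ is $o_P(\sqrt n)$. The observed value $d_1(w)$ is a difference of independent binomial variables, with mean $-n/(2R^2)=o(\sqrt n)$ and variance asymptotic to $n/2$. So $d_1(w)/\sqrt{n/2}$ is asymptotically standard normal.

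The proportion of ones in the pooled data tends to $1/2$ in probability. By the central limit theorem for the hypergeometric distribution, the conditional distribution function of $d_1(w')/\sqrt{n/2}$ converges uniformly, in probability, to the standard normal one, $\Phi$. The right side of Eq. (3) is therefore

$$2\Phi\big(-|d_1(w)|/\sqrt{n/2}\big)+o_P(1),$$

which converges in distribution to a uniform variable on $(0,1)$. □

We can now state the main result.

**Corollary 8** *For all $P\ne Q$, we have $n^*_{\rm L}\lesssim(n^*_{\rm G})^{3/2}$. For the distributions of Proposition 7, $n^*_{\rm G}\asymp R^2$ and $n^*_{\rm L}\asymp R^3$.*

*Proof* The first claim follows from Proposition 6. In the example $n^*_{\rm L}\gtrsim R^3$, since otherwise a sequence of sufficient sizes $n=o(R^3)$ would contradict Proposition 7. Thus $R^3\lesssim n^*_{\rm L}\lesssim(n^*_{\rm G})^{3/2}\lesssim R^3$. □

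**Remark 9** Proposition 7 covers an analyst who tries every Laplacian bandwidth and reports the smallest $p$-value without correction. The loss is caused by the corner of the kernel at zero. At $h=R$, the observations in $\{0,1\}$ contribute order $R^{-1}$ to $v_{\rm L}$, but only order $R^{-2}$ to $v_{\rm G}$.

### 3.1 Removing the loss with two calls

The two terms of $k_{\mathrm T,h}$ have opposite corners, which cancel. Since the statistic is linear in the kernel, Algorithm 1 computes it exactly.

**Algorithm 1** Two-call MMD

```
Input: samples x, y; bandwidth h > 0
1: M1 = euMMD(x, y, beta = 1/h)
2: M2 = euMMD(x, y, beta = 2/h)
Output: 2*M1 - M2
```

The cost is twice that of euMMD. By Bodenham and Kawahara (2023, Proposition 8 and Sect. 3.2), this is $\mathcal O(n\log n)$ for the statistic and $\mathcal O(n\log n+Ln)$ with $L$ permutations, which the two calls share.

**Proposition 10** *For all $P\ne Q$ and $h>0$, we have $n_{\mathrm T,h}\lesssim n_{\mathrm G,h}$.*

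*Proof* Lemma 5 gives $v_{\rm T}\lesssim v_{\rm G}$, and Eq. (2) gives $D_{\rm T}\gtrsim D_{\rm G}$. Apply Proposition 3. □

The kernel itself is not new: it is the covariance of a second-order continuous-time autoregression (Doob 1944). Fast exact algorithms for the closely related half-integer Matérn kernels are also known (Choi et al. 2026). Proposition 10 adds a guarantee at every pair of distributions.

### 3.2 The median heuristic

The ranking of the kernels changes if the bandwidth is set by the median heuristic (Garreau et al. 2017). We consider its population version.

**Proposition 11** *If $h>0$ is a median of $|Z-Z'|$, then*

$$n_{\mathrm L,h}\lesssim n_{\mathrm T,h}\lesssim n_{\mathrm G,h}\le\exp\big(Cn_{\mathrm L,h}^2\big).$$

*Each inequality is attained, up to its constant, along a sequence with $n_{\mathrm L,h}\to\infty$.*

*Proof* Take $h=1$. Here $q,\rho\ge1/2$, so Lemma 5 and Eq. (2) give $v\asymp1$ for all three kernels. Hence $n_k\asymp1/D_k$, and Eq. (2) gives the first two inequalities.

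Put $\Omega=16/(\pi D_{\rm L})$. The frequencies $|\omega|>\Omega$ contribute at most $8/(\pi\Omega)=D_{\rm L}/2$ to $D_{\rm L}$ in Eq. (1). At the other frequencies $\lambda_{\rm G}\gtrsim e^{-\Omega^2/4}\lambda_{\rm L}$. So $D_{\rm G}\gtrsim e^{-\Omega^2/4}D_{\rm L}$, which gives the third inequality.

For sharpness, let $B$ be uniform on $\{0,1,2\}$. Whenever $M\ge0.95B$, we have $\Pr(|Z-Z'|<1)\le1/3+0.1$ and $\Pr(|Z-Z'|>1)\le2/9+0.1$, so the median is $1$. Taking $Q=B$ and $P=B+t(\delta_1-\delta_0)$ with $t\to0$ gives $D\asymp t^2$ for all three kernels.

For the third inequality, take a smooth even function $\chi:\mathbb R\to[0,1]$ that equals one on $[-1,1]$ and vanishes outside $[-2,2]$. Then $1-\chi$ is the Fourier transform of a finite signed measure of total mass zero. Write this measure as $c(P_0-Q_0)$, with $P_0,Q_0$ probability measures. Let $P_R,Q_R$ be their images under $x\mapsto x/R$, and set

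$$P=0.95B+0.05P_R,\qquad Q=0.95B+0.05Q_R.$$

Now $|\hat P-\hat Q|$ is a fixed multiple of $1-\chi(\omega/R)$. By Eq. (1), $D_{\rm L}\asymp1/R$ and $D_{\rm G}\lesssim e^{-R^2/4}$ as $R\to\infty$. □

Outliers are not needed here. Because $v\asymp1$, Lemma 2 and Proposition 3 show that the size from which the uncontaminated power stays at least $0.95$ is also of order $1/D$.

### 3.3 The reverse comparison

With the best bandwidth, the exponential advantage of the Laplacian kernel shrinks to the square root of a logarithm.

**Proposition 12** *For all $P\ne Q$,*

$$n^*_{\rm G}\asymp n^*_{\rm T},\qquad n^*_{\rm G}\lesssim n^*_{\rm L}\sqrt{\log n^*_{\rm L}}.$$

*The second bound is attained, up to a constant, along a sequence with $n^*_{\rm L}\to\infty$.*

*Proof* Write $v_h=v_{\mathrm G,h}$ and $N=\inf_hN_{\mathrm G,h}$. Proposition 10 gives $n^*_{\rm T}\lesssim n^*_{\rm G}$. For the other bounds we may assume that $N\ge2$ and, after rescaling, that the competing kernel has bandwidth one.

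The classical identity $\int_0^\infty e^{-t^2/h^2-h^2/4}\,dh=\sqrt\pi\,e^{-|t|}$ expresses $k_{\mathrm L,1}$ and $k_{\mathrm T,1}$ as mixtures $\int_0^\infty k_{\mathrm G,h}\,g(h)\,dh$. The mixing probability densities are

$$g_{\rm L}(h)=\pi^{-1/2}e^{-h^2/4},\qquad g_{\rm T}(h)=2g_{\rm L}(h)-2g_{\rm L}(2h)\lesssim h^2e^{-h^2/4}.$$

Since $N_{\mathrm G,h}\ge N$, we have $D_{\mathrm G,h}\le2v_h/N+4/N^2$. As $D$ is linear in the kernel, either mixture satisfies

$$D\le\frac2N\int_0^\infty v_h\,g(h)\,dh+\frac4{N^2}.\tag{4}$$

*Two-call kernel.* For $h\le1$, Lemma 5 gives $v_h\lesssim h^{-2}v_1$. For $h\ge1$, Eq. (1) gives $v_h\le hv_1$. Hence $\int v_hg_{\rm T}\lesssim v_1\lesssim v_{\mathrm T,1}$. By Eq. (4), either $D\lesssim v_{\mathrm T,1}/N$ or $D\lesssim N^{-2}$. In both cases $N\lesssim N_{\mathrm T,1}$.

*Laplacian kernel.* We have

$$\int_0^\infty h^3e^{-h^2(1+\omega^2+\omega'^2)/4}\,dh=\frac8{(1+\omega^2+\omega'^2)^2}\le\frac8{(1+\omega^2)(1+\omega'^2)}.$$

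So Eq. (1) gives $\int_0^\infty hv_h^2e^{-h^2/4}\,dh\lesssim v_{\mathrm L,1}^2$. Using $v_h\le1$ on $(0,1/N)$ and the Cauchy–Schwarz inequality elsewhere,

$$\int v_hg_{\rm L}\lesssim\frac1N+v_{\mathrm L,1}\Big(\int_{1/N}^\infty e^{-h^2/4}\,\frac{dh}h\Big)^{1/2}\lesssim\frac1N+v_{\mathrm L,1}\sqrt{\log N}.$$

Equation (4) now gives $N/\sqrt{\log N}\lesssim N_{\mathrm L,1}$. This implies $N\lesssim N_{\mathrm L,1}\sqrt{\log(2+N_{\mathrm L,1})}$, and Proposition 3 yields the stated bounds.

*Sharpness.* Let $R=2^\ell$ with $\ell\ge1$. For $0\le j\le\ell$, set

$$Q(\{2^j\})=2^{-j}/8,\qquad P(\{2^j\})=2^{-j}/8+\varepsilon_j,\qquad\varepsilon_j=(2^jR)^{-1/2}/8.$$

Place the remaining mass of each distribution, which is at least $1/2$, at zero. For the Gaussian kernel,

$$\sqrt{D_{\mathrm G,h}}\le\sum_j\varepsilon_j\|\phi(2^j)-\phi(0)\|\lesssim\sum_j\varepsilon_j\min\{2^j/h,1\}\lesssim\big(R\max\{h,1\}\big)^{-1/2}.$$

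If $h\ge R$, this gives $D_{\mathrm G,h}^{-1/2}\gtrsim R$. If $h\le R$, then $q_h\ge1/4$ and $\rho_h\ge\Pr(Z=0,Z'\ge h)\gtrsim1/\max\{h,1\}$, so $v_h/D_{\mathrm G,h}\gtrsim R$. Hence $n^*_{\rm G}\gtrsim R$.

For the Laplacian kernel take $h=R$. Its spectral density $\lambda$ satisfies $\omega^2\lambda(\omega)=1/(\pi R)-\lambda(\omega)/R^2$. The function $F(t)=(P-Q)((t,\infty))$ is supported on $[0,R]$, and $|\hat P-\hat Q|=|\omega\hat F|$. Plancherel's theorem and the Cauchy–Schwarz inequality give

$$D_{\mathrm L,R}\ge\frac2R\int F^2-\frac1{R^2}\Big(\int|F|\Big)^2\ge\frac1R\int F^2\ge\frac1R\sum_{j=1}^\ell2^{j-1}\varepsilon_j^2=\frac\ell{128R^2}.$$

Similarly, let $H(x,y)=\operatorname{Cov}(\mathbf 1_{Z>x},\mathbf 1_{Z>y})$. It is supported on $[0,R]^2$, and $0\le H(x,y)\le\Pr(Z>\max\{x,y\})$. The covariance in Eq. (1) has modulus $|\omega\omega'\hat H(\omega,-\omega')|$. Since $\Pr(Z>t)\le\min\{1,1/t\}$,

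$$v_{\mathrm L,R}^2\le\frac4{R^2}\iint H^2\le\frac8{R^2}\int_0^Rt\Pr(Z>t)^2\,dt\lesssim\frac\ell{R^2}.$$

Therefore $n^*_{\rm L}\lesssim R/\sqrt\ell$, while $n^*_{\rm G}\gtrsim R$. The upper bound already proved shows that $n^*_{\rm L}\to\infty$. □

## 4 Extension to multivariate data

On $\mathbb R^d$, define each of the three kernels as the product of its univariate versions over the coordinates. The Laplacian kernel is then $\exp(-\|x-y\|_1/h)$, for which Choi et al. (2026) give an exact near-linear algorithm in fixed dimension.

**Proposition 13** *Proposition 6, Corollary 8 and Proposition 10 hold on $\mathbb R^d$, with constants that also depend on $d$.*

*Proof* The proofs of Lemmas 1 and 2 and Proposition 3 do not use the dimension. Equation (2) holds because the spectral densities are products.

In Lemma 5, define $q$ and $\rho$ with the Euclidean norm. The pointwise bounds on $k$ and $1-k$ remain valid up to factors depending on $d$. Replace the intervals $I_j$ by a grid of cubes of diameter one, and $[-1,1]$ by the unit ball. Take $f(z)=e^{-\|z\|^2}(1,\sqrt2z)$, which is an injective immersion with $d+1$ orthonormal coordinates. The rest of that proof, and the deduction of Propositions 6 and 10, are unchanged.

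For sharpness, place the example of Proposition 7 on a coordinate axis. □

## 5 Discussion

Whether the Laplacian kernel restricts euMMD depends on how the bandwidth is set. With the population median heuristic, it loses at most a constant factor to the Gaussian kernel and can be exponentially better. With the best bandwidth, it gains at most a factor of order $\sqrt{\log n}$ and can lose a factor of order $\sqrt n$. A second call to the algorithm removes this loss.

The results also apply when permutations are sampled. With $L$ random labellings, the usual Monte Carlo $p$-value has expectation $(1+L\,\mathbb Ep)/(L+1)$, which lies between $\mathbb Ep$ and $\mathbb Ep+1/(L+1)$. The Appendix controls the power only through $\mathbb Ep$. So Proposition 3, and hence Table 1, remain valid for every $L\ge999$.

The general bounds assume equal sample sizes and a non-random bandwidth, and their constants have not been optimised. In particular, they do not include the cost of learning the best bandwidth from the data. We have also not proved the best-bandwidth upper bounds for a sample size defined without outliers. The lower bound in Proposition 7 needs neither outliers nor a non-random bandwidth.

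## Appendix: Proof of the sample-size formula

By Markov's inequality, the power is at least $0.95$ if $\mathbb Ep\le0.0025$. Since $\mathbb Ep\le0.05+\Pr(p>0.05)$, it is less than $0.95$ if $\mathbb Ep>0.1$.

Let $\psi=\phi(X)-\phi(Y)$, $\Sigma=\operatorname{Cov}\psi$ and $u=\|\Sigma\|_{\rm HS}$. A superscript $\circ$ denotes centring. The identity $\Sigma=2\operatorname{Cov}\phi(Z)-\frac12\mu\otimes\mu$ gives

$$2v-D/2\le u\le2v.\tag{5}$$

For uncontaminated data and given $w'$, the vectors $\xi$ and $\eta$ are independent sums of $a$ and $b=n-a$ independent copies of $\psi$. Thus

$$\langle\xi,\eta\rangle=W_0+W_1+abD,\qquad W_0=\langle\xi^\circ,\eta^\circ\rangle,\quad W_1=b\langle\xi^\circ,\mu\rangle+a\langle\mu,\eta^\circ\rangle.$$

Both $W_0$ and $W_1$ have mean zero, and

$$\mathbb EW_0^2=abu^2,\qquad\mathbb EW_1^2=abn\langle\mu,\Sigma\mu\rangle\le n^3uD.\tag{6}$$

Put $s=2nv+n^2D$. Any sum $\zeta$ of at most $n$ independent copies of $\psi$ satisfies $\|\mathbb E\,\zeta\otimes\zeta\|_{\rm HS}\le s$. So if $\zeta'$ is another such sum and $e$ is a random vector, each independent of $\zeta$, then

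$$\mathbb E\langle\zeta,\zeta'\rangle^2\le s^2,\qquad\mathbb E\langle\zeta,e\rangle^2\le s\,\mathbb E\|e\|^2.\tag{7}$$

### A.1 Proof of Lemma 2

The hypotheses give $n\ge s_0$ and $D\le v$, so $u\ge v$ by Eq. (5). Condition on a labelling $w'$ with $a,b\ge n/4$. Then $au,bu\ge s_0/4$. With $\psi$ independent of $\eta$, put

$$\tau^2=abu^2,\qquad\sigma^2=a\langle\eta^\circ,\Sigma\eta^\circ\rangle,\qquad m_4=a\,\mathbb E\big[\langle\psi^\circ,\eta^\circ\rangle^4\mid\eta\big].$$

Given $\eta$, the variable $W_0$ is a sum of $a$ independent, identically distributed centred terms. Their variances sum to $\sigma^2$ and their fourth moments sum to $m_4$. Also $\mathbb E\sigma^2=\tau^2$.

For independent copies $\zeta_j$ of a centred random vector $\zeta$, expanding the fourth power gives

$$\mathbb E\Big\|\sum_{j\le b}\zeta_j\Big\|^4\le b\,\mathbb E\|\zeta\|^4+3b^2\big(\mathbb E\|\zeta\|^2\big)^2.$$

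Let $\psi_1$ be an independent copy of $\psi$. We have $\|\psi^\circ\|\le4$ and $\mathbb E\langle\psi^\circ,\Sigma\psi^\circ\rangle=\mathbb E\langle\psi^\circ,\psi_1^\circ\rangle^2=u^2$. Hence

$$\mathbb E\langle\psi^\circ,\Sigma\psi^\circ\rangle^2\le16u^3,\qquad\mathbb E\langle\psi^\circ,\psi_1^\circ\rangle^4\le256u^2.$$

Apply the fourth-moment inequality to $\Sigma^{1/2}\eta^\circ$ and, given $\psi$, to $\langle\psi^\circ,\eta^\circ\rangle$. This yields

$$\frac{\mathbb E\sigma^4}{\tau^4}\le3+\frac{16}{bu},\qquad\frac{\mathbb Em_4}{\tau^4}\le\frac{48}{au}+\frac{256}{abu^2}.$$

By the Paley–Zygmund inequality, $\Pr(\sigma\ge\tau/10)\ge0.99^2/(3+16/(bu))$. By the Cauchy–Schwarz inequality, the conditional third absolute moments of the terms of $W_0$ sum to at most $\sigma\sqrt{m_4}$. On the event $\sigma\ge\tau/10$, the Berry–Esseen theorem therefore gives

$$\Pr(W_0\le-\tau/100\mid\eta)\ge\Pr(W_0\le-\sigma/10\mid\eta)\ge\Phi(-0.1)-100\sqrt{m_4}/\tau^2.$$

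Consequently

$$\Pr(W_0\le-\tau/100)\ge\frac{0.99^2\,\Phi(-0.1)}{3+16/(bu)}-100\Big(\frac{48}{au}+\frac{256}{abu^2}\Big)^{1/2}.$$

Since $0.99^2\,\Phi(-0.1)/3>0.15$, this is at least $0.14$ when $s_0$ is large enough.

By Eq. (6) and $nD\le c_0u$, we have $\mathbb E(W_1+abD)^2\le2c_0n^2u^2\le32c_0\tau^2$. For small enough $c_0$, it follows that $\Pr(W_1+abD>\tau/100)\le0.01$. Lemma 1 now gives $\mathbb Ep\ge0.13(1-4/n)$, which exceeds $0.1$ when $s_0\ge20$. □

### A.2 Proof of Proposition 3

*Upper bound.* Let $n\ge KN_k$ with $K\ge1$, and put $\delta=n^2D$. Then $\delta\ge Knv$ and $\delta\ge K^2$.

Start from uncontaminated samples and overwrite the first $r$ observations of each by the outliers. Given $w'$, this changes $\xi$ and $\eta$ by vectors $e$ and $e'$ of norm at most $4r$. The pairs $(\xi,e)$ and $(\eta,e')$ are independent. By Eqs. (5)–(7),

$$\mathbb E\big(\langle\xi+e,\eta+e'\rangle-abD\big)^2\lesssim n^2v^2+nv\delta+s+1\lesssim\delta^2/K.$$

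When $a,b\ge n/4$ we have $abD\ge\delta/16$. Chebyshev's inequality and Lemma 1 give $\mathbb Ep\lesssim1/K+1/n$. Since $n\ge K/\sqrt2$, every such $n$ is sufficient once $K$ is large enough in terms of $r$.

*Lower bound.* We show that no $n$ with $2r\le n\le c_0N_k/2$ is sufficient. Such an $n$ satisfies $n\le c_0v/D$ or $n\le c_0/\sqrt D$, so

$$n^2D\le c_0\max\{nv,1\}.$$

If $nv\ge s_0$, then Lemma 2 applies and we are done.

Otherwise $s\le3s_0$. Put all $2r$ outliers at one point $z$, and let $r+J$ be the number of them labelled $+1$ by $w'$. Given $w'$, pair the uncontaminated observations of the two samples within $A$, and also within its complement. Each part has $|J|$ observations left unpaired, and

$$\xi=\xi_0+J\phi(z)-e,\qquad\eta=\eta_0-J\phi(z)+e'.$$

Here $\xi_0,\eta_0,e,e'$ are independent. The first two are sums of at most $n$ copies of $\psi$. Each of $e,e'$ is $\operatorname{sign}(J)$ times a sum of $|J|$ feature vectors, so $\langle e,e'\rangle\ge0$ because $k\ge0$. The kernel vanishes at infinity, and hence

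$$\lim_{z\to\infty}\langle\xi,\eta\rangle\le U-J^2,\qquad U=\langle\xi_0,\eta_0\rangle+\langle\xi_0,e'\rangle-\langle e,\eta_0\rangle.$$

By Eq. (7), $\mathbb E[U^2\mid w']\le3s^2+6sJ^2$. There is therefore an absolute integer $j_0\ge1$ such that $\Pr(U<J^2\mid w')\ge1/2$ whenever $|J|\ge j_0$.

Finally, use $4^m/(2\sqrt m)\le\binom{2m}m\le4^m/\sqrt{\pi m}$ and $n\ge2r$. For every $j$,

$$\Pr(J=j)\le\frac{\binom{2r}r\binom{2n-2r}{n-r}}{\binom{2n}n}\le\frac1{\sqrt r}.$$

With $r_0=16j_0^2$, this gives $\Pr(|J|\ge j_0)\ge1/2$. Fatou's lemma and Lemma 1 yield $\liminf_{z\to\infty}\mathbb Ep\ge1/4$. So some $z$ makes the power less than $0.95$. □

## References

Bodenham, D.A., Kawahara, Y.: euMMD: efficiently computing the MMD two-sample test statistic for univariate data. Stat. Comput. **33**, 110 (2023)

Chen, S.X., Qin, Y.-L.: A two-sample test for high-dimensional data with applications to gene-set testing. Ann. Stat. **38**, 808–835 (2010)

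Choi, I., Pandey, S., Sarkar, P.: Minimax-optimal kernel two-sample testing in sub-quadratic time. arXiv:2612.05470 (2026)

Dempster, A.P., Schatzoff, M.: Expected significance level as a sensitivity index for test statistics. J. Am. Stat. Assoc. **60**, 420–436 (1965)

Doob, J.L.: The elementary Gaussian processes. Ann. Math. Stat. **15**, 229–282 (1944)

Gao, H., Shao, X.: Two sample testing in high dimension via maximum mean discrepancy. J. Mach. Learn. Res. **24** (2023)

Garreau, D., Jitkrittum, W., Kanagawa, M.: Large sample analysis of the median heuristic. arXiv:1707.07269 (2017)

Gretton, A., Borgwardt, K.M., Rasch, M.J., et al.: A kernel two-sample test. J. Mach. Learn. Res. **13**, 723–773 (2012)

Hodges, J.L., Lehmann, E.L.: The efficiency of some nonparametric competitors of the $t$-test. Ann. Math. Stat. **27**, 324–335 (1956)

Kim, I., Balakrishnan, S., Wasserman, L.: Minimax optimality of permutation tests. Ann. Stat. **50**, 225–251 (2022)

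Li, T., Yuan, M.: On the optimality of Gaussian kernel based nonparametric tests against smooth alternatives. J. Mach. Learn. Res. **25** (2024)

Ramdas, A., Reddi, S.J., Póczos, B., et al.: Adaptivity and computation-statistics tradeoffs for kernel and distance based high dimensional two sample testing. arXiv:1508.00655 (2015)

Schrab, A., Kim, I., Albert, M., et al.: MMD aggregated two-sample test. J. Mach. Learn. Res. **24** (2023)

Sejdinovic, D., Sriperumbudur, B., Gretton, A., Fukumizu, K.: Equivalence of distance-based and RKHS-based statistics in hypothesis testing. Ann. Stat. **41**, 2263–2291 (2013)

Shekhar, S., Kim, I., Ramdas, A.: A permutation-free kernel two-sample test. In: Advances in Neural Information Processing Systems 35 (2022)

Sriperumbudur, B.K., Gretton, A., Fukumizu, K., et al.: Hilbert space embeddings and metrics on probability measures. J. Mach. Learn. Res. **11**, 1517–1561 (2010)

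Yan, J., Zhang, X.: Kernel two-sample tests in high dimensions: interplay between moment discrepancy and dimension-and-sample orders. Biometrika **110**, 411–430 (2023)
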